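\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{On Position-Dependent Memory\\ in Adam-Type Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Should an optimizer remember when it saw a gradient, or where? Akrout and Tweed suggested that Adam profits from dropping information about regions of parameter space that it has left, but the same forgetfulness can give Adam linear regret. Here we show that the conflict disappears when memory is indexed by position. We construct an optimizer that matches the regret bound of the best \emph{position-dependent} diagonal preconditioner in hindsight, that is, of the best separable mirror map, up to a universal constant factor and an additive logarithmic term. AdaGrad's guarantee covers only the quadratic mirror maps. When the gradient scale of each parameter is an unknown continuous function of that parameter, the new optimizer is asymptotically minimax optimal on a box, within a universal constant, for all such functions at once. On one family of problems its regret is $O(\sqrt{T\log T})$, whereas gradient descent, AdaGrad, and AMSGrad suffer $\Omega(T^{3/4})$.
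\end{abstract}

\section{Introduction}

Adam \cite{kingma}, AMSGrad \cite{reddi}, and AdaGrad \cite{duchi,mcmahan} divide each element of their update by a \emph{preconditioner} computed from past gradients. The basic justification comes from online convex optimization \cite{zinkevich}, where AdaGrad matches the regret bound of the best constant diagonal preconditioner. Akrout and Tweed \cite{akrout}, after repairing a lemma in the analysis of Adam, argued that this theory misses something. Gradients drift as a network enters regions with different local geometry, so old gradients may describe the wrong place, and a short memory may help by discarding them. Yet short memory is the reason Adam can fail \cite{reddi}. We will show that an optimizer can adapt to the local geometry and still have small regret, and that not knowing this geometry in advance costs essentially a constant factor.

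Let $\Theta\subseteq[0,1]^d$ be a closed convex set that meets $(0,1)^d$. Other bounded sets can be handled by rescaling the coordinates. In each round $t=1,\dots,T$, where $T\geq2$, the optimizer plays $\theta_{t-1}\in\Theta$ and receives $g_t=\nabla f_t(\theta_{t-1})$. We study
\begin{equation*}
R_T\triangleq\max_{u\in\Theta}\sum_{t=1}^T g_t\cdot(\theta_{t-1}-u),
\end{equation*}
which bounds the regret when the losses $f_t$ are convex and equals it when they are linear.

A position-dependent diagonal preconditioner divides element $i$ of the gradient by a function $v_i(\theta)>0$. If $v_i$ depends on any coordinate other than $\theta_i$, then the regret can grow linearly (see the Appendix). The remaining preconditioners have the form $v_i=\phi_i''(\theta_i)$ with $\phi_i$ convex, and their natural discrete-time version is mirror descent with the separable mirror map $\sum_i\phi_i(\theta_i)$ \cite{gunasekar}.

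So let $\mathcal C$ be the set of all continuous convex functions on $[0,1]$ that are differentiable on $(0,1)$. For $\phi\in\mathcal C$ we write $\osc\phi\triangleq\max\phi-\min\phi$ and
\begin{equation*}
D_\phi(y,x)\triangleq\phi(y)-\phi(x)-\phi'(x)(y-x),\qquad
\sigma_\phi(x,g)\triangleq\max_{y\in[0,1]}\big[g(x-y)-D_\phi(y,x)\big]\geq0 .
\end{equation*}
For smooth $\phi$ and small $g$, the quantity $\sigma_\phi(x,g)$ is about $g^2/(2\phi''(x))$. In the standard regret bound for mirror descent \cite[Ch.~28]{lattimore}, each coordinate contributes $\osc\phi_i+\sum_t\sigma_{\phi_i}$. The best such bound in hindsight is
\begin{equation}\label{eq:B}
B_T\triangleq\sum_{i=1}^d\ \inf_{\phi\in\mathcal C}\Big[\osc\phi+\sum_{t=1}^T\sigma_\phi(\theta_{t-1,i},g_{t,i})\Big].
\end{equation}
We will call $B_T$ the \emph{local bound}. Quadratic $\phi$ give $B_T\leq\frac12\sum_i\lVert g_{1:T,i}\rVert_2$, which is AdaGrad's bound up to a constant. But $\mathcal C$ also contains the Shannon and Tsallis entropies, and maps whose curvature varies on arbitrarily fine scales. Our formal version of Akrout and Tweed's suggestion is

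\medskip
\textbf{The locality problem.} \textit{Is there an optimizer whose regret, on every gradient sequence, is at most a universal constant times $B_T$, apart from a term logarithmic in $T$?}
\medskip

Result 1 says that there is. Like AdaGrad's bound, $B_T$ is evaluated along the optimizer's own trajectory. Result 2 gives a consequence that does not refer to any trajectory, together with a matching lower bound.

\section{Counterexample for time-indexed memory}\label{sec:counter}

Let $d=1$, $\Theta=[0,1]$, and $\delta=T^{-1/2}$ with $T$ large. Allow any gradients with
\begin{equation}\label{eq:example}
|g_t|\leq h(\theta_{t-1}),\qquad h(z)\triangleq\big(|z-\tfrac12|+\delta\big)^{-1/2}.
\end{equation}
Here $1\leq h\leq T^{1/4}$, and large gradients occur only near the centre. We will see that $B_T=O(\sqrt{T\log T})$ along every trajectory.

Adam has linear regret on certain bounded periodic gradient sequences \cite{reddi,heilman}. In the form studied in \cite{akrout} it is invariant to the scale of the gradients, so it also has linear regret under (\ref{eq:example}).

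Now consider any optimizer of the form
\begin{equation*}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \theta_t=\Pi_{[0,1]}(\theta_{t-1}-\alpha_tm_t),
\end{equation*}
where $m_0=0$, $\beta_1\in[0,1)$ is fixed, and $\alpha_t>0$ is nonincreasing but may otherwise depend in any way on $T$ and $g_{1:t}$. This covers gradient descent with any nonincreasing schedule, AdaGrad, and AMSGrad. We will force $R_T=\Omega(T^{3/4})$. Once that much regret has accumulated, we set all later gradients to $0$.

Put $r_t=|\theta_t-\frac12|$, $n=\lfloor T/4\rfloor$, and $\kappa=6/(1-\beta_1)$. We begin by choosing $g_t=\pm h(\theta_{t-1})$, with the sign of $\theta_{t-1}-\frac12$ (either sign at a tie). Round $t$ adds $r_{t-1}/\sqrt{r_{t-1}+\delta}\geq0$ to the regret against $u=\frac12$.

Suppose $\alpha_n\geq\kappa T^{-3/4}$. If $2\leq t\leq n$ and $r_{t-1}\leq\delta$, then $|g_t|\geq(2\delta)^{-1/2}$, and one of $|m_{t-1}|$, $|m_t|$ is at least $(1-\beta_1)|g_t|/2$. The corresponding step is longer than $2\delta$, so $r_{t-2}>\delta$ or $r_t>\delta$. Hence, among the first $n$ rounds, one in every three adds at least $\sqrt{\delta/2}$, for a total of $\Omega(T^{3/4})$.

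Suppose instead that $\alpha_n<\kappa T^{-3/4}$. If $r_t>\frac14$ for all $t\in[n,2n]$, the regret is linear. Otherwise stop at the first $t\in[n,2n]$ with $r_t\leq\frac14$, and pick $u\in\{0,1\}$ with $(\frac12-u)\sum_{s\leq t}g_s\geq0$. The regret against $u$ is so far nonnegative. From now on supply gradients of size $1$ that push toward $u$. In $j$ rounds the parameter moves by at most $\kappa T^{-3/4}\big(j+T^{1/4}/(1-\beta_1)\big)$. It therefore stays at least $\frac18$ from $u$ for $\lfloor T^{3/4}/(16\kappa)\rfloor$ rounds, and again the regret is $\Omega(T^{3/4})$.

\section{Modifying the memory}

We want to replace Adam's single second-moment estimate by a function of position that grows where the optimizer's steps have been costly. Everything below is element-wise, except for the gradient and the minimizations over $\Theta$, so we usually drop the index $i$.

\emph{Trees.} Let $J\triangleq\lceil\log_2T\rceil$ and $a_j\triangleq\min\{2^{j/2},J\}$ for $0\leq j<J$. Bisecting a closed interval $Z$ repeatedly gives closed \emph{cells} at levels $0,\dots,J$. Those at level $J$ are \emph{leaves}, and each leaf $K$ carries a \emph{load} $V(K)$. For a level-$j$ cell $Q$ with halves $Q'$ and $Q''$ we define $V(Q)$ by
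\begin{equation}\label{eq:tree}
e^{a_jV(Q)}=\tfrac12\big(e^{a_jV(Q')}+e^{a_jV(Q'')}\big).
\end{equation}
The loads determine a probability density $p$ on $Z$. Starting from $Z$, we pass from each cell $Q$ to its half $Q'$ with probability $\frac12e^{a_j(V(Q')-V(Q))}$, and then draw a uniform point of the final leaf.

\emph{Windows.} With $\logit z=\log(z/(1-z))$, we define for each integer $k$ the window $Z_k\triangleq\{z:|\logit z-k|\leq1\}$, of length $L_k$. All but countably many points of $(0,1)$ lie in exactly two windows, so $\sum_kL_k=2$. As a function of $r=\logit z$, the quantity $dz/dr=z(1-z)$ has a $1$-Lipschitz logarithm. Integrating it over a window gives
\begin{equation}\label{eq:window}
\tfrac12\,z(1-z)\leq L_k\leq7\,z(1-z)\qquad\forall z\in Z_k.
\end{equation}
Each window has its own tree with density $p_k$, a \emph{budget} $w_k\geq0$, and a running cost $M_k$.

\emph{The mirror map.} Let $\Gamma(x,z)\triangleq\min\{x,z\}-xz$. This function is $1$-Lipschitz in $z$ and satisfies $0\leq\Gamma(x,z)\leq z(1-z)$. It is the Green's function of the interval: if $\phi\in\mathcal C$ and $\mu$ is the measure $d\phi'$, then
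\begin{equation}\label{eq:green}
(1-x)\phi(0)+x\phi(1)-\phi(x)=\int\Gamma(x,z)\,d\mu(z).
\end{equation}
Taking $x=\frac12$ and using $2\Gamma(\frac12,z)\geq z(1-z)$, we get
\begin{equation}\label{eq:osc}
\int z(1-z)\,d\mu(z)\leq2\osc\phi .
\end{equation}
Given the windows and a number $G>0$, the optimizer uses the map
\begin{equation}\label{eq:Phi}
\Phi(x)\triangleq2JG\big[x\log x+(1-x)\log(1-x)\big]-\sum_k\frac{w_k}{L_k}\int\Gamma(x,z)\,p_k(z)\,dz .
\end{equation}
Only finitely many budgets are ever nonzero. The preconditioner is
\begin{equation}\label{eq:precond}
\Phi''(z)=\frac{2JG}{z(1-z)}+\sum_k\frac{w_k}{L_k}\,p_k(z)
\end{equation}
almost everywhere, and $\Phi'$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Because $\Phi$ has infinite slope at $0$ and $1$, the iterates of Algorithm~\ref{algo} stay in $(0,1)^d$.

\begin{algorithm}[ht]
\caption{Optimizer with position-indexed memory}\label{algo}
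\begin{algorithmic}[1]
\Require duration $T$; set $\Theta$; any $G_0>0$, however small.
\State $G=G_0$; all budgets, running costs, and loads $=0$; $\theta_0=\argmin_{\theta\in\Theta}\sum_i\Phi_i(\theta_i)$
\For{$t=1$ to $T$}
\State $g_t=\nabla f_t(\theta_{t-1})$;\quad $\widehat g_t=g_t$ clipped to $[-G,G]$
\Statex\hspace{0.55cm}$\triangleright$ Take a trial step and compute its cost
\State $s_t=\Phi'(\theta_{t-1})-\widehat g_t$;\quad $y_t=(\Phi')^{-1}(s_t)$
\State $I_t=$ the closed segment joining $\theta_{t-1}$ and $y_t$;\quad $\ell_t=|I_t|$;\quad $c_t=|\widehat g_t|\,\ell_t$
\Statex\hspace{0.55cm}$\triangleright$ Record the step where it happened
\State $k=$ an integer nearest to $\logit\theta_{t-1}$;\quad $M_k=M_k+c_t$
\If{$M_k\leq w_k$}
\State add $\ell_t/L_k$ to the load of every leaf of $Z_k$ contained in $I_t$\label{line:load}
\Else
\State $w_k=2M_k$; then reset $M_k$ and the loads of $Z_k$ to $0$\label{line:reset}
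\EndIf
\State $G=\max\{G,|g_t|\}$
\Statex\hspace{0.55cm}$\triangleright$ Update the parameters, using the new $\Phi$
\State $\theta_t=\argmin_{\theta\in\Theta}\sum_i\big[\Phi_i(\theta_i)-s_{t,i}\,\theta_i\big]$\label{line:update}
\EndFor
\end{algorithmic}
\end{algorithm}

We say that round $t$ \emph{belongs} to the window $Z_k$ selected in that round. Since $\int_{I_t}\Phi''=|\widehat g_t|\leq G$, the first term of (\ref{eq:precond}) shows that the logit changes by at most $1/(2J)$ along $I_t$. Together with (\ref{eq:window}) and the second term of (\ref{eq:precond}), this gives
\begin{equation}\label{eq:step}
I_t\subseteq Z_k,\qquad \frac{\ell_t}{L_k}\leq\frac1J,\qquad w_k\,\frac{\ell_t}{L_k}\int_{I_t}p_k\leq c_t,
\end{equation}
where $w_k$ and $p_k$ have their values from the start of the round.

The first lemma explains the rates $a_j$. They grow fast enough that the root of a tree keeps up with its most loaded leaf, and slowly enough that the density travels only a short distance.

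\medskip
\textbf{Lemma 1.} \textit{Consider a tree on an interval $Z$ of length $L$.}

\textit{(i) Every leaf has $V(K)\leq V(Z)+3.1$.}

\textit{(ii) Suppose the loads are increased by a function $b$, constant on each leaf, with $0\leq b\leq1/J$. Let $p$ and $p^+$ be the old and new densities, and let $\bar b=\int b\,p$. Then $V(Z)$ increases by at most $e\bar b$, and every $1$-Lipschitz $f$ satisfies}
\begin{equation*}
\Big|\int f\,(p^+-p)\Big|\leq10\,L\,\bar b .
\end{equation*}

\begin{proof}
$(i)$ By (\ref{eq:tree}), passing from a level-$j$ cell to one of its halves raises $V$ by at most $(\log2)/a_j$. Also $\sum_{j<J}1/a_j\leq1+\sum_{j\geq0}2^{-j/2}<4.42$.

$(ii)$ Increase the loads by $\tau b$, for $\tau\in[0,1]$, and write $p_\tau$ and $\mathbb E_\tau$ for the resulting density and expectation. Let $b_j(z)$ and $f_j(z)$ be the conditional expectations of $b$ and $f$, under $p_\tau$, on the level-$j$ cell containing $z$. Differentiating (\ref{eq:tree}) and working upward from the leaves gives $dV(Q)/d\tau=\mathbb E_\tau[b\mid Q]$ for every cell $Q$. Therefore
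\begin{equation*}
\frac{d}{d\tau}\log p_\tau=\sum_{j=0}^{J-1}a_j(b_{j+1}-b_j)
=a_{J-1}b_J-\Big(a_0b_0+\sum_{j=1}^{J-1}(a_j-a_{j-1})\,b_j\Big).
\end{equation*}
The $a_j$ are nondecreasing and at most $J$, so the right-hand side is a difference of two numbers in $[0,1]$. Hence $p_\tau\leq e\,p$, and $dV(Z)/d\tau=\mathbb E_\tau b\leq e\bar b$.

Conditional expectation is self-adjoint, so
\begin{equation*}
\frac{d}{d\tau}\mathbb E_\tau f=\sum_ja_j\,\mathbb E_\tau\big[f\,(b_{j+1}-b_j)\big]=\sum_ja_j\,\mathbb E_\tau\big[(f_{j+1}-f_j)\,b\big].
\end{equation*}
Both $f_j$ and $f_{j+1}$ average $f$ within one cell of length $L2^{-j}$, so they differ by at most $L2^{-j}$. The derivative is thus at most $L\,e\bar b\sum_j2^{-j/2}\leq10L\bar b$ in absolute value.
\end{proof}

Next we bound the regret by the budgets, and then the budgets by the local bound. In the statements below, $G$ and $w_k$ have their final values. In particular, $G_i=\max\{G_0,\max_t|g_{t,i}|\}$.

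\medskip
\textbf{Lemma 2.} \textit{In Algorithm} \ref{algo}\textit{,}
\begin{equation*}
R_T\leq\sum_{i=1}^d\Big(7JG_i+50\sum_kw_{k,i}\Big).
\end{equation*}

\begin{proof}
Fix $u\in\Theta$. In one coordinate, let $\Phi_t$ be the map after round $t$, let $D_t=D_{\Phi_t}$, and let $\Delta_t=\max_{[0,1]}|\Phi_t-\Phi_{t-1}|$. We have $\widehat g_t=\Phi_{t-1}'(\theta_{t-1})-\Phi_{t-1}'(y_t)$ and $\widehat g_t(\theta_{t-1}-y_t)=c_t$, so the three-point identity for Bregman divergences gives
\begin{equation}\label{eq:three}
\widehat g_t(\theta_{t-1}-u)\leq c_t+D_{t-1}(u,\theta_{t-1})-D_{t-1}(u,y_t).
\end{equation}
Put $y_t^+=(\Phi_t')^{-1}(s_t)$. In terms of convex conjugates,
\begin{equation*}
D_{t-1}(u,y_t)=\Phi_{t-1}(u)+\Phi_{t-1}^*(s_t)-us_t,\qquad D_t(u,y_t^+)=\Phi_t(u)+\Phi_t^*(s_t)-us_t .
\end{equation*}
Conjugation does not increase uniform distances, so $D_t(u,y_t^+)\leq D_{t-1}(u,y_t)+2\Delta_t$.

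Line \ref{line:update} is the Bregman projection of the vector $y_t^+$ onto $\Theta$. After summing over coordinates we therefore have $D_t(u,\theta_t)\leq D_t(u,y_t^+)$. In the same way, the choice of $\theta_0$ gives $D_0(u,\theta_0)\leq\Phi_0(u)-\Phi_0(\theta_0)\leq2JG_0d$ for the summed quantities. Clipping changes the regret by at most $G$ per coordinate, because $|g_t-\widehat g_t|$ equals the increase of $G$ in round $t$. Telescoping (\ref{eq:three}), we get
\begin{equation}\label{eq:telescope}
R_T\leq\sum_i\Big(G_i+2JG_0+\sum_tc_{t,i}+2\sum_t\Delta_{t,i}\Big).
\end{equation}

Now fix one coordinate and one window, with final budget $w_k$. Each reset in line \ref{line:reset} more than doubles the budget, so the successive budgets sum to at most $2w_k$. The cost accumulated between a reset and its predecessor is half the new budget, and the cost after the last reset is at most $w_k$. So the rounds belonging to this window have $\sum c_t\leq2w_k$.

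By (\ref{eq:step}), Lemma 1$(ii)$ applies to line \ref{line:load}, and $w\bar b\leq c_t$, where $w$ is the current budget. Taking $f=\Gamma(x,\cdot)$, we see that this line changes $\Phi$ by at most $(w/L_k)\,10L_k\bar b\leq10c_t$. These changes total at most $20w_k$.

By (\ref{eq:window}), the window's term in (\ref{eq:Phi}) always lies in $[-2w,0]$. A reset therefore changes $\Phi$ by at most twice the new budget, and all resets together change it by at most $4w_k$. Finally, the increases in $G$ change $\Phi$ by at most $2JG$ in total. Hence $\sum_t\Delta_t\leq2JG+24\sum_kw_k$, and the lemma follows from (\ref{eq:telescope}).
\end{proof}

\textbf{Lemma 3.} \textit{In Algorithm} \ref{algo}\textit{, for each coordinate and every $\phi\in\mathcal C$,}
\begin{equation*}
\sum_kw_k\leq672\osc\phi+2\sum_{t=1}^T\sigma_\phi(\theta_{t-1},g_t)+12\,G .
\end{equation*}

\begin{proof}
Let $\mu=d\phi'$, which has no atoms, and write $\sigma_t=\sigma_\phi(\theta_{t-1},g_t)$. Fix a window $Z_k$ with $w_k>0$. Let $P$ be the set of rounds belonging to it that lie strictly between its last two resets, or before its last reset if there was only one. Let $w$ be its budget during $P$. The round of the last reset costs at most $GL_k$, so
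\begin{equation}\label{eq:phase}
\sum_{t\in P}c_t\leq w,\qquad w_k\leq2\sum_{t\in P}c_t+2GL_k .
\end{equation}

We first show that no leaf is crossed too much, i.e. that for every leaf $K$ of $Z_k$,
\begin{equation}\label{eq:load}
\sum_{t\in P:\ K\subseteq I_t}\ell_t\leq6L_k .
\end{equation}
If $w=0$, then $c_t=0$ and hence $\ell_t=0$ throughout $P$. Otherwise, by (\ref{eq:step}) and Lemma 1$(ii)$, round $t$ raises $V(Z_k)$ by at most $ec_t/w$. Since $V(Z_k)$ starts at $0$, it is at most $e$ at the end of $P$, by (\ref{eq:phase}). By Lemma 1$(i)$ every load is then at most $e+3.1<6$, which proves (\ref{eq:load}).

Let $\epsilon=L_k2^{-J}\leq L_k/T$ be the length of a leaf, and take $t\in P$. If $\ell_t\leq2\epsilon$, then $c_t\leq2\epsilon G$. Otherwise move $y_t$ a distance $2\epsilon$ toward $\theta_{t-1}$, call the result $y_t'$, and let $I_t'$ be the segment joining $y_t'$ and $\theta_{t-1}$. By the definition of $\sigma_\phi$,
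\begin{equation}\label{eq:compare}
c_t\leq g_t(\theta_{t-1}-y_t')+2\epsilon G\leq\sigma_t+D_\phi(y_t',\theta_{t-1})+2\epsilon G\leq\sigma_t+\ell_t\,\mu(I_t')+2\epsilon G .
\end{equation}
If a leaf meets $I_t'$, then its neighbour on the side of $y_t$ is contained in $I_t$. Applying (\ref{eq:load}) to the two neighbours of each leaf, we find that $\sum_{t\in P:\,z\in I_t'}\ell_t\leq12L_k$ for every $z\in Z_k$. We integrate this inequality against $\mu$ and use (\ref{eq:phase}) and (\ref{eq:compare}) to get
\begin{equation*}
w_k\leq2\sum_{t\in P}\sigma_t+24L_k\,\mu(Z_k)+6GL_k .
\end{equation*}

It remains to sum over $k$. Each round belongs to one window, the $\sigma_t$ are nonnegative, and $\sum_kL_k=2$. By (\ref{eq:window}) and (\ref{eq:osc}),
\begin{equation*}
\sum_kL_k\,\mu(Z_k)\leq14\int z(1-z)\,d\mu(z)\leq28\osc\phi . \qedhere
\end{equation*}
\end{proof}

\textbf{Result 1.} \textit{There is a universal constant $C$ such that, for every $d$, $\Theta$, $T\geq2$, and $g_{1:T}$, Algorithm} \ref{algo} \textit{satisfies}
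\begin{equation}\label{eq:main}
R_T\leq C\Big(B_T+\log T\,\sum_{i=1}^dG_i\Big).
\end{equation}

\begin{proof}
Take the infimum over $\phi$ in Lemma 3, separately in each coordinate, and substitute into Lemma 2.
\end{proof}

We now show that knowing the local geometry in advance would gain only a constant factor. For a continuous $h:[0,1]\to(0,\infty)$, define
\begin{equation*}
H\triangleq\Big(\int_0^1z(1-z)\,h(z)^2\,dz\Big)^{1/2}.
\end{equation*}
We say that $h$ is \emph{resolved} at duration $T$ if, for $x,y\in[0,1]$,
\begin{equation}\label{eq:resolved}
\frac12\leq\frac{h(y)}{h(x)}\leq2\quad\text{whenever}\quad|y-x|\leq\frac{4H}{\sqrt T\,h(x)} .
\end{equation}
Every continuous positive $h$ is resolved once $T$ is large enough.

\medskip
\textbf{Result 2.} \textit{Let $\Theta=[0,1]^d$ and $T\geq9$, let $h_1,\dots,h_d$ be resolved, and suppose the only constraint on the gradients is that $|g_{t,i}|\leq h_i(\theta_{t-1,i})$.}

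\textit{(i) Algorithm} \ref{algo}\textit{, which is not told the $h_i$, has}
\begin{equation*}
R_T\leq C\sum_{i=1}^d\big(5H_i\sqrt T+\max\{G_0,\max h_i\}\log T\big).
\end{equation*}

\textit{(ii) Against any optimizer, even one that knows the $h_i$, an adversary who sees $\theta_{t-1}$ before choosing a linear loss $f_t$ can force}
\begin{equation*}
R_T\geq\frac1{32}\sum_{i=1}^dH_i\sqrt T .
\end{equation*}

\begin{proof}
On the cube, both $R_T$ and $B_T$ are sums over coordinates, so we treat each coordinate separately. Put $\lambda=\sqrt T/H$, and let $\phi''=\lambda h^2$ with $\phi(0)=\phi(1)=0$. By (\ref{eq:green}) and (\ref{eq:osc}),
\begin{equation*}
\tfrac12H\sqrt T\leq\osc\phi\leq H\sqrt T .
\end{equation*}
By (\ref{eq:resolved}), within distance $4/(\lambda h(x))$ of any $x$ we have $\lambda h(x)^2/4\leq\phi''\leq4\lambda h(x)^2$. It follows that
\begin{equation}\label{eq:short}
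|\phi'(y)-\phi'(x)|\leq h(x)\quad\Longrightarrow\quad|y-x|\leq\frac4{\lambda h(x)} .
\end{equation}

$(i)$ If $|g|\leq h(x)$, the maximizer $y$ in $\sigma_\phi(x,g)$ satisfies $|\phi'(y)-\phi'(x)|\leq|g|$. So $\sigma_\phi(x,g)\leq|g|\,|y-x|\leq4/\lambda$. The coordinate therefore contributes at most $H\sqrt T+4T/\lambda=5H\sqrt T$ to $B_T$, and Result 1 applies.

$(ii)$ The adversary keeps a point $x_t$ of its own, starting at the minimizer $x_0$ of $\phi$. In round $t$, writing $\theta=\theta_{t-1}$ and $x=x_{t-1}$, it plays
\begin{equation*}
g_t=\pm\min\{h(\theta),h(x)\},
\end{equation*}
with the sign of $\theta-x$ (either sign at a tie), and it defines $x_t$ by $\phi'(x_t)=\phi'(x)-g_t$. If this equation has no solution in $[0,1]$, the adversary stops instead, and plays $0$ in this round and all later ones.

In every round before it stops, and for every $u$,
\begin{equation*}
g_t(\theta-u)=\big[\,|g_t|\,|\theta-x|+D_\phi(x,x_t)\big]+D_\phi(u,x)-D_\phi(u,x_t).
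\end{equation*}
The bracket is at least $1/(32\lambda)$. For if $|g_t|\geq h(x)/2$, then by (\ref{eq:short}) we have $\phi''\leq4\lambda h(x)^2$ between $x$ and $x_t$, and so $D_\phi(x,x_t)\geq g_t^2/(8\lambda h(x)^2)\geq1/(32\lambda)$. And if $|g_t|=h(\theta)<h(x)/2$, then (\ref{eq:resolved}), applied at $\theta$, gives $|g_t|\,|\theta-x|>4/\lambda$.

If the adversary never stops, we sum over $t$ with $u=x_T$ to get regret at least $T/(32\lambda)=H\sqrt T/32$. If it stops at a point $x$, then some endpoint $u\in\{0,1\}$ has $|\phi'(u)-\phi'(x)|\leq h(x)$, and (\ref{eq:short}) gives $D_\phi(u,x)\leq4/\lambda$. Since $D_\phi(u,x_0)=\osc\phi$, the regret against this endpoint is at least $H\sqrt T(\frac12-\frac4T)\geq H\sqrt T/32$.
\end{proof}

For the function $h$ in (\ref{eq:example}) we have $H^2=O(\log T)$. It is resolved for large $T$, because the distance in (\ref{eq:resolved}) is at most $4HT^{-1/4}(|x-\frac12|+\delta)$. So Algorithm~\ref{algo}, with $G_0\leq1$, has regret $O(\sqrt{T\log T})$ on the problems of Section~\ref{sec:counter}.

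\section{Analysing Adam-type optimizers}

Result 1 extends the guarantee of Duchi, Hazan, and Singer \cite{duchi} and McMahan and Streeter \cite{mcmahan} from one number per coordinate to one convex function per coordinate. Later frameworks such as that of Gupta, Koren, and Singer \cite{gupta} allow other families of matrices, but still compete with preconditioners that are constant in space. The logarithm in (\ref{eq:main}) also differs from the factor $\sqrt{\log T}$ in the bounds of Reddi et al.\ \cite{reddi} and Akrout and Tweed \cite{akrout}. Their factor multiplies $\lVert g_{1:T}\rVert_2$, whereas ours multiplies only the size of a single gradient.

Gradients whose scale depends on position have been studied by Lu \cite{lu} and by Antonakopoulos et al.\ \cite{antonakopoulos}, with a suitable mirror map supplied in advance. Srebro et al.\ \cite{srebro} showed that a nearly optimal mirror map exists for a known, position-independent set of gradients. Model-selection methods \cite{foster} can choose among candidate learners, at a price that grows with the logarithm of their number. Result 1 has no such price on its leading term, although $\mathcal C$ is infinite-dimensional. MetaGrad \cite{metagrad} adapts in a different way, to the distance between the iterates and the comparator, and Result 1 does not replace its fast rates for curved losses.

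Several of our tools come from elsewhere. Exponential weights on a tree, with a different rate at each level, are used in algorithmic chaining \cite{gaillard} and in metrical task systems \cite{coester}. Buying a resource in proportion to the cost incurred, and moving it rather than buying it again, are ideas from online facility location \cite{meyerson,feldkord}. The clipping is Cutkosky's \cite{cutkosky}. The new step is to treat the curvature of the mirror map as that resource. Once the total length of the steps crossing each point is bounded, as in (\ref{eq:load}), the comparison (\ref{eq:compare}) handles every mirror map at once.

Algorithm~\ref{algo} does forget. Between resets, each window holds a fixed amount of curvature, so adding curvature where the parameter is now moving takes it away from other places. But time alone erases nothing, and Lemma 2 shows that all the forgetting is paid for by the costs of the steps. In this sense our results support Akrout and Tweed's view that gradient information belongs to regions of parameter space. They also show that the benefit can be seen within online convex optimization, provided the benchmark is allowed to depend on position.

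There are limits to these conclusions. Algorithm~\ref{algo} is not Adam, and our results do not explain Adam's performance on deep networks. The constant $C$ is large, and the algorithm's storage grows with $T$. We do not know whether the factor $\log T$ in (\ref{eq:main}) is needed, or how well an optimizer can compete with all nonseparable mirror maps.

\section{Conclusion}

An optimizer whose memory is indexed by position can match the regret bound of the best position-dependent diagonal preconditioner, up to a constant factor and an additive logarithmic term.

\section*{Appendix}

In the Introduction, we said that a diagonal preconditioner can have linear regret unless each $v_i$ depends only on $\theta_i$. The reason is the integrability condition that distinguishes Hessians from other metrics (cf.\ \cite{gunasekar}).

Let $\Theta=[0,1]^d$, let $v:(0,1)^d\to(0,\infty)^d$ be continuously differentiable, and suppose $\partial v_i/\partial\theta_j\neq0$ at some point, for some $j\neq i$. Consider the element-wise update
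\begin{equation*}
\theta_t=\theta_{t-1}-\eta\,g_t/v(\theta_{t-1})
\end{equation*}
from a fixed $\theta_0\in(0,1)^d$. Assume $\eta\to0$ and $\eta T\to\infty$, which is the regime where a constant preconditioner zeroes the average regret.

By Green's theorem, there is a small rectangular loop in the open cube, parallel to the $(i,j)$-plane, with $\oint v_i\,d\theta_i\neq0$. The affine function
\begin{equation*}
A(u)\triangleq-\oint\sum_{l=1}^d(\theta_l-u_l)\,v_l(\theta)\,d\theta_l
\end{equation*}
is then nonconstant. So we can choose $u\in\Theta$, and an orientation of the loop, with $A(u)>0$.

By supplying $g_t=v(\theta_{t-1})(\theta_{t-1}-\theta_t)/\eta$, we can steer the iterates along any fixed polygonal path in the open cube in $O(1/\eta)$ rounds, with all $|g_{t,l}|\leq1$. Reaching the loop changes the regret by $O(1/\eta)=o(T)$. The regret against $u$ over one lap is $1/\eta$ times a Riemann sum for $A(u)$, and so equals $(A(u)+o(1))/\eta$. There is time for $\Omega(\eta T)$ laps, and therefore $R_T=\Omega(T)$.

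\end{document}
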